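\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\cP}{\mathcal{P}}

\title{Universal approximation of symmetric and anti-symmetric functions\\ with outer functions of $Nd+1$ variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the uniform approximation of anti-symmetric functions of $N$ points in $\RR^d$ by sums of $K$ Vandermonde determinants whose coefficients are continuous functions of $M$ pooled features. Known constructions use $K=Nd+1$ and $M=2Nd+1$, so that the features determine the configuration. We prove that this is unnecessary: the same number of terms suffices with $M=Nd+1$, and $K=(N-1)d$ suffices with $M=Nd+d+2$. For features fixed in advance, $M\ge Nd$ is necessary, and so is $K\ge (N-1)d$ if $d\ge2$ and the determinants are built from differentiable single-particle functions. For $M\le Nd$ the optimal number of terms at accuracy $\epsilon$ is of order $\epsilon^{-(Nd-M)}$. We also give an analogous construction for symmetric functions.
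\end{abstract}

\section{Introduction}

Let $N\ge2$ and $d\ge1$. For $X=(\vx_1,\ldots,\vx_N)\in(\RR^d)^N$ and a permutation $\sigma\in S(N)$, write $\sigma X=(\vx_{\sigma(1)},\ldots,\vx_{\sigma(N)})$. We call a function $f$ {\bf (totally) symmetric} or {\bf (totally) anti-symmetric} when, for all $\sigma$ and $X$,
\[
f(\sigma X)=f(X)\qquad\text{or}\qquad f(\sigma X)=(-1)^\sigma f(X),
\]
respectively. A mapping $Y=(y_1,\ldots,y_N)$ into $\RR^N$ is permutation equivariant when $y_i(\sigma X)=y_{\sigma(i)}(X)$. All functions in this paper are real-valued.

Wavefunctions of bosons and fermions have these symmetries, and models for them usually have the symmetry built in. A standard symmetric ansatz is $\phi(G(X))$, where
\[
G(X)=\sum_{j=1}^N g(\vx_j),\qquad g:\RR^d\to\RR^M,
\]
is a vector of $M$ pooled feature variables \cite{Zaheer}. An anti-symmetric counterpart is
\begin{equation}\label{eq:ansatz}
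\sum_{k=1}^K\phi^k\bigl(G(X)\bigr)\prod_{i<j}\bigl(y_i^k(X)-y_j^k(X)\bigr),
\end{equation}
with equivariant mappings $Y^k$. The simplest choice is $y^k_i(X)=y^k(\vx_i)$ for a single-particle function $y^k$. In that case we use the notation
\[
\Delta_y(X)=\prod_{i<j}\bigl(y(\vx_i)-y(\vx_j)\bigr).
\]
The question is how large $M$ and $K$ must be for the ansatz to be universal.

Han, Li, Lin, Lu, Zhang and Zhang \cite{Han} gave explicit answers for continuously differentiable $f$. They reach accuracy $\epsilon$ in the anti-symmetric case with
\[
K\le(\|\nabla f\|_2^2Nd)^{Nd/2}/(\epsilon^{Nd}N!)
\]
terms, each having up to $2^N$ features of its own, where $\|\nabla f\|_2=\max_X\|\nabla f(X)\|_2$. In the symmetric case their number of features is $2^N$ times this bound. Their anti-symmetric approximant is discontinuous, and they left the continuous case open.

The dependence on $\epsilon$ has since been removed. For symmetric functions, $M=N$ is necessary and sufficient when $d=1$ \cite{Wagstaff}. For general $d$, $M=2Nd+1$ is sufficient \cite{DG,Amir} and $M\ge(N-1)d$ is necessary \cite{Syed}; rates in terms of network size are given in \cite{Siegel}. For anti-symmetric functions, one generalized Slater determinant suffices if discontinuous entries are allowed \cite{Hutter}, and continuous representations were found in \cite{ChenLu,Ye}. In particular, Ye et al.\ \cite{Ye} use $Nd+1$ normalized Vandermonde determinants with arbitrary continuous symmetric coefficients. The closest result to ours is due to Fu \cite{Fu}, who proved that \eqref{eq:ansatz} is universal with fixed continuous $g$ and $y^k$ for
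\[
M=2Nd+1,\qquad K=Nd+1 .
\]
In the Sobolev norms $H^1$ and $H^2$, at most two complex determinants are needed when $d\le3$ \cite{CR}. Here we are concerned with the uniform norm.

The number $2Nd+1$ arises from requiring $G$ to be injective up to permutation. For $d\le2$, real or complex power sums achieve this with $Nd$ features. For $d\ge3$, the results above leave a gap of a factor of two between the number of features and the dimension $Nd$ of the configuration space. In this paper we close that gap for \eqref{eq:ansatz}, up to one feature, by giving up injectivity. We show that with $Nd+1$ generic features every fiber of $G$ is finite, and that each configuration in a fiber contains a point belonging to none of the others. This property allows the Vandermonde determinants, which are present in any case, to interpolate arbitrary values on every fiber.

We state the symmetric version first, since its proof contains the common part of the argument. Theorem~\ref{thm:anti} is the main result. Throughout, $\cP$ is the space of polynomials on $\RR^d$ of degree less than $N(Nd+2)$, equipped with Lebesgue measure.

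\begin{theorem}[Approximation to symmetric functions]\label{thm:sym}
For almost every $g\in\cP^{Nd+1}$, almost every choice of $(h^1,\ldots,h^{Nd})\in\cP^{Nd}$ has the following property. For every compact $\Omega\subset\RR^d$, every continuous symmetric $f:\Omega^N\to\RR$ and every $\epsilon>0$, there are polynomials $\phi^0,\ldots,\phi^{Nd}$ in $Nd+1$ variables such that
\[
\left|f(X)-\phi^0\bigl(G(X)\bigr)-\sum_{k=1}^{Nd}\phi^k\bigl(G(X)\bigr)\sum_{j=1}^Nh^k(\vx_j)\right|\le\epsilon,
\qquad X\in\Omega^N.
\]
\end{theorem}

\begin{theorem}[Approximation to anti-symmetric functions]\label{thm:anti}
Let $\Omega\subset\RR^d$ be compact, and let
\begin{equation}\label{eq:region}
M\ge Nd+1,\qquad K\ge(N-1)d,\qquad M+K\ge2Nd+2 .
\end{equation}
There exist $g\in\cP^M$ and $y^1,\ldots,y^K\in\cP$ with the following property. For every continuous anti-symmetric $f:\Omega^N\to\RR$ and every $\epsilon>0$, there are polynomials $\phi^1,\ldots,\phi^K$ in $M$ variables such that
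\[
\left|f(X)-\sum_{k=1}^K\phi^k\Bigl(\sum_{j=1}^Ng(\vx_j)\Bigr)\prod_{i<j}\bigl(y^k(\vx_i)-y^k(\vx_j)\bigr)\right|\le\epsilon,
\qquad X\in\Omega^N.
\]
If $K\ge Nd+1$, then for almost every $g$, almost every $(y^1,\ldots,y^K)$ has this property.
\end{theorem}

Two admissible choices are
\[
(M,K)=(Nd+1,\;Nd+1)\qquad\text{and}\qquad(M,K)=(Nd+d+2,\;(N-1)d).
\]
To describe what happens with fewer features, take $\Omega=[0,1]^d$. Let $K(M,\epsilon)$ be the least $K$ for which one can fix a continuous $g:\Omega\to\RR^M$ and continuous equivariant mappings $Y^1,\ldots,Y^K$ so that every continuously differentiable anti-symmetric $f$ with $\|\nabla f\|_2\le1$ is uniformly within $\epsilon$ of \eqref{eq:ansatz} for some continuous $\phi^k$. Thus $g$ and $Y^k$ may depend on $\epsilon$ but not on $f$.

\begin{theorem}[Optimality]\label{thm:opt}
Let $\Omega=[0,1]^d$.
\begin{enumerate}
\item[(i)] There are $c,C,\epsilon_0>0$, depending only on $N$ and $d$, such that for $1\le M\le Nd$ and $0<\epsilon<\epsilon_0$,
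\[
c\,\epsilon^{-(Nd-M)}\le K(M,\epsilon)\le C\,\epsilon^{-(Nd-M)}.
\]
\item[(ii)] Let $d\ge2$ and $K<(N-1)d$. For any continuously differentiable $y^1,\ldots,y^K:\Omega\to\RR$, the functions $\Delta_{y^1},\ldots,\Delta_{y^K}$ have a common zero at a configuration of $N$ distinct points.
\end{enumerate}
\end{theorem}

By (i), the conclusion of Theorem~\ref{thm:anti} fails for $M<Nd$, whatever the value of $K$. By (ii), it fails for $K<(N-1)d$ and $d\ge2$, whatever the value of $M$. So the first choice above is within one of the smallest possible $M$, and the second has exactly the smallest possible $K$. We remark that Theorem~\ref{thm:sym} still uses $2Nd+1$ features in total. Its gain over \cite{DG} is that the outer function is affine in $Nd$ of them.

Theorems~\ref{thm:sym}, \ref{thm:anti} and \ref{thm:opt} are proved in Sections~\ref{sec:sym}, \ref{sec:anti} and \ref{sec:opt}, respectively. Section~\ref{sec:disc} discusses the scope of the results.

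\section{Totally symmetric functions}\label{sec:sym}

We begin with two standard tools, then describe the fibers of a generic feature map, and finally deduce Theorem~\ref{thm:sym}.

\paragraph{Reduction to fibers.}
The first tool is the localization principle for modules of continuous functions; see \cite{Nachbin}.

\medskip\noindent
{\bf (A)} \emph{Let $G:\Omega^N\to\RR^M$ and $f,\psi^1,\ldots,\psi^K:\Omega^N\to\RR$ be continuous, with $\Omega$ compact. Suppose that on each fiber $G^{-1}(\xi)$ we have $f=\sum_ka_k(\xi)\psi^k$ for some numbers $a_k(\xi)$. Then for every $\epsilon>0$ there are polynomials $\phi^k$ with $|f-\sum_k\phi^k(G)\psi^k|\le\epsilon$ on $\Omega^N$.}
\medskip

To see this, fix $\xi\in G(\Omega^N)$. The set on which $|f-\sum_ka_k(\xi)\psi^k|\ge\epsilon/2$ is compact, and its image under $G$ does not contain $\xi$. The complement $O_\xi$ of this image is therefore an open neighborhood of $\xi$. Cover $G(\Omega^N)$ by finitely many sets $O_{\xi_l}$ and take a subordinate partition of unity $\rho_l$. The continuous functions $\phi^k=\sum_la_k(\xi_l)\rho_l$ give an error below $\epsilon/2$. Since the $\psi^k$ are bounded, the Weierstrass theorem lets us replace the $\phi^k$ by polynomials.

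\paragraph{Counting dimensions.}
We use the following facts about semialgebraic sets \cite{BCR}. Taking closures or semialgebraic images does not increase dimension. If $I\subset T\times\RR^b$ and all its slices over points of $T$ have dimension at most $e$, then $\dim I\le\dim T+e$. Finally, the slice of $I$ over almost every point of $\RR^b$ has dimension at most $\dim I-b$. A negative bound means that the set is empty. These facts give the second tool, which is the argument used in \cite{DG}.

\medskip\noindent
{\bf (B)} \emph{Let $T$ be semialgebraic with $\dim T<K$. Let $P_1(t,\theta),\ldots,P_K(t,\theta)$ be polynomials in $t$ and $\theta\in\RR^b$, with $P_k(t,\cdot)\not\equiv0$ for all $k$ and all $t\in T$. Then for almost every $(\theta_1,\ldots,\theta_K)$, no $t\in T$ satisfies $P_k(t,\theta_k)=0$ for all $k$.}
\medskip

Indeed, the solutions $(t,\theta_1,\ldots,\theta_K)$ form a set of dimension at most $\dim T+K(b-1)<Kb$, so its projection to $\RR^{Kb}$ has measure zero.

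\paragraph{The fibers of a generic feature map.}
A configuration up to permutation is the same as a measure $\mu=\sum_j\delta_{\vx_j}$, and $G(X)=\int g\,d\mu$. Repeated points are allowed. Given $r$ such measures, list the points in the union of their supports as $Z=(\vz_1,\ldots,\vz_p)$ and write
\[
\mu_i=\sum_{a=1}^pA_{ia}\delta_{\vz_a},\qquad i=1,\ldots,r.
\]
The matrix $A$ has nonnegative integer entries, row sums $N$ and no zero column, so $p\le rN$. We call such a matrix a \emph{pattern} if, in addition, it has rank $r$ and $2\le r\le Nd+2$. There are finitely many patterns. For a pattern $A$, let
\[
S_A(g)=\Bigl\{Z:\ \vz_1,\ldots,\vz_p\text{ distinct},\ \ \sum_{a=1}^p(A_{ia}-A_{1a})\,g(\vz_a)=0\ \text{ for }i=2,\ldots,r\Bigr\}.
\]
This is the set of $Z$ for which the $r$ measures lie in a single fiber of $G$. Within a family of measures, a point is \emph{private} to one member if it lies in the support of that member and of no other.

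\medskip\noindent
{\bf (C)} \emph{Let $M\ge Nd+1$. For almost every $g\in\cP^M$, every pattern satisfies
\begin{equation}\label{eq:dim}
\dim S_A(g)\le pd-(r-1)M\le Nd-(r-1)(M-Nd).
\end{equation}
For such $g$, each fiber of $G$ contains at most $Nd+1$ measures, these measures are linearly independent, and each has a private point.}
\medskip

The bound $Nd+1$ parallels the theorem of Hurewicz \cite{Hurewicz} on generic continuous maps from an $n$-dimensional compact space to $\RR^{n+1}$. That theorem does not apply here, since $G$ is constrained to respect all linear relations among the measures.

To prove (C), note that $p\le N(Nd+2)$ and that polynomials of degree less than $p$ interpolate arbitrary values at $p$ distinct points. Thus evaluation $\cP\to\RR^p$ at $Z$ is surjective. The $r-1$ differences between the rows of $A$ and its first row are linearly independent. For each $Z$, the equations defining $S_A(g)$ are therefore $(r-1)M$ independent linear conditions on $g$. Hence
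\[
\dim\{(Z,g):Z\in S_A(g)\}\le pd+M\dim\cP-(r-1)M .
\]
Slicing over $g$ gives the first inequality in \eqref{eq:dim} for almost every $g$, simultaneously for all patterns. The second follows from $p\le rN$. Fix such a $g$.

Suppose that $r$ linearly independent measures lie in one fiber, with $2\le r\le Nd+2$. Then $S_A(g)$ is nonempty for their pattern, so both bounds in \eqref{eq:dim} are nonnegative. The second gives $r\le Nd+1$, so no fiber contains $Nd+2$ independent measures. The first gives
\[
p\ge(r-1)M/d>(r-1)N .
\]
Any $r-1$ of the measures occupy at most $(r-1)N$ points, so the remaining one has a private point. We have shown that in any linearly independent family within a fiber, each member has a private point. For a family with one member this is trivial.

It remains to exclude linear dependence. Let $\mu_1,\ldots,\mu_r$ be a maximal independent family in a fiber, and let $\nu=\sum_ic_i\mu_i$ be any measure in that fiber. Evaluating at a private point of $\mu_i$ shows that $c_i\ge0$. Choose $i$ with $c_i>0$. Then the support of $\nu$ contains the support of $\mu_i$. If $\nu\ne\mu_i$, these two measures are linearly independent, because they have the same mass. But $\mu_i$ has no private point in the family $\{\mu_i,\nu\}$, a contradiction. Hence $\nu=\mu_i$, and (C) follows.

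\paragraph{Interpolation on all fibers at once.}
Take $M=Nd+1$ and $g$ as in (C). For each pattern $A$, consider
\[
T=S_A(g)\times\Bigl\{c\in\RR^r:\ \|c\|_2=1,\ \sum_ic_i=0\Bigr\},
\qquad P(Z,c;h)=\sum_{i=1}^rc_i\int h\,d\mu_i .
\]
By \eqref{eq:dim}, $\dim T\le Nd-(r-1)+(r-2)=Nd-1$. The measure $\sum_ic_i\mu_i$ is nonzero, and the values $h(\vz_a)$ can be prescribed freely, so $P(Z,c;\cdot)\not\equiv0$ on $\cP$. We may therefore apply (B) with $K=Nd$ to each pattern. Since by (C) every fiber with more than one measure is described by a pattern, we conclude that for almost every $(h^1,\ldots,h^{Nd})$ the vectors
\[
\Bigl(1,\int h^1\,d\mu_i,\ \ldots,\ \int h^{Nd}\,d\mu_i\Bigr),\qquad i=1,\ldots,r,
\]
are linearly independent whenever $\mu_1,\ldots,\mu_r$ are the measures in a fiber. On each fiber, every symmetric function is thus a linear combination of $1$ and the functions $\sum_jh^k(\vx_j)$. Together with (A), this proves Theorem~\ref{thm:sym}.

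\section{Totally anti-symmetric functions}\label{sec:anti}

Assume \eqref{eq:region} and fix $g$ as in (C). We call $X$ \emph{collision-free} if its $N$ points are distinct, and write
\[
\Delta(X)=\bigl(\Delta_{y^1}(X),\ldots,\Delta_{y^K}(X)\bigr)\in\RR^K .
\]
We will choose the $y^k$ so that the following holds.

\medskip\noindent
{\bf (D)} \emph{If $X_1,\ldots,X_r\in\Omega^N$ are collision-free, lie in one fiber of $G$, and are pairwise different up to permutation, then $\Delta(X_1),\ldots,\Delta(X_r)$ are linearly independent.}
\medskip

This is enough. Given a fiber, choose representatives $X_1,\ldots,X_r$ of its finitely many collision-free orbits. By (D), there is $a\in\RR^K$ with $f(X_i)=a\cdot\Delta(X_i)$ for all $i$. Both $f$ and $a\cdot\Delta$ are anti-symmetric, so they agree on the orbits of the $X_i$, and both vanish where two points coincide. They therefore agree on the whole fiber, and (A) gives the approximation.

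\paragraph{Two or more configurations.}
For $r\ge2$, the configurations in (D) are described by a pattern $A$ with entries in $\{0,1\}$. For $Z\in S_A(g)$, let $X_i$ list the points $\vz_a$ with $A_{ia}=1$ in increasing order of $a$. Another order changes $\Delta(X_i)$ at most by a sign. Put
\[
T=S_A(g)\times\{c\in\RR^r:\|c\|_2=1\},\qquad
P(Z,c;y)=\sum_{i=1}^rc_i\,\Delta_y(X_i).
\]
From \eqref{eq:dim} and \eqref{eq:region},
\[
\dim T\le Nd-(r-1)(M-Nd-1)\le2Nd+1-M<K .
\]

We check that $P(Z,c;\cdot)\not\equiv0$ for each $(Z,c)\in T$. Choose $i$ with $c_i\ne0$, and let $\vz_a$ be a private point of $X_i$, which exists by (C). Prescribe distinct values for $y$ at the points $\vz_b$, $b\ne a$, and let $s=y(\vz_a)$ vary. Then $\Delta_y(X_i)$ is a polynomial in $s$ of degree exactly $N-1\ge1$, while $\Delta_y(X_l)$ is independent of $s$ for $l\ne i$. So $P(Z,c;\cdot)$ is not constant.

Applying (B) to each pattern, we find that almost every $(y^1,\ldots,y^K)\in\cP^K$ satisfies (D) for all $r\ge2$.

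\paragraph{A single configuration.}
For $r=1$, (D) says that $\Delta(X)\ne0$ at every collision-free $X$. If $K\ge Nd+1$, this holds for almost every $(y^1,\ldots,y^K)$, by (B) with $T$ the set of collision-free configurations and $P(X;y)=\Delta_y(X)$. This is the count used in \cite{Ye}, and it establishes the last assertion of Theorem~\ref{thm:anti}.

For $K\ge(N-1)d$ we take the $y^k$ close to generic linear functions, as used for weighted frames in \cite{DLS}. Let $\mathcal D$ be the closure of the set of tuples
\[
(\vu_{ij})_{i<j},\qquad\vu_{ij}=\frac{\vx_i-\vx_j}{\|\vx_i-\vx_j\|_2},
\]
as $X$ ranges over all collision-free configurations in $\RR^d$. These tuples are unchanged by translation and dilation of $X$, so we may assume $\vx_N=0$ and $\|X\|_2=1$. Thus $\mathcal D$ is a compact semialgebraic set of dimension at most $(N-1)d-1<K$. At every point of $\mathcal D$ the $\vu_{ij}$ are unit vectors, so $\ell\mapsto\prod_{i<j}\ell\cdot\vu_{ij}$ is a nonzero polynomial on $\RR^d$. By (B) and compactness, there are $\ell^1,\ldots,\ell^K\in\RR^d$ and $\eta>0$ such that
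\begin{equation}\label{eq:directions}
\max_k\ \min_{i<j}\ |\ell^k\cdot\vu_{ij}|\ge\eta\qquad\text{on }\mathcal D .
\end{equation}

Suppose that $\|\nabla y^k-\ell^k\|_2<\eta$ on the convex hull of $\Omega$, for every $k$. Given a collision-free $X\in\Omega^N$, take $k$ attaining the maximum in \eqref{eq:directions}. The mean value theorem gives, for all $i<j$,
\[
\bigl|y^k(\vx_i)-y^k(\vx_j)-\ell^k\cdot(\vx_i-\vx_j)\bigr|
<\eta\|\vx_i-\vx_j\|_2\le\bigl|\ell^k\cdot(\vx_i-\vx_j)\bigr| .
\]
Hence $\Delta_{y^k}(X)\ne0$. The condition on the gradients defines a nonempty open subset of $\cP^K$, which meets the set of full measure found for $r\ge2$. Any point of the intersection satisfies (D). This proves Theorem~\ref{thm:anti}.

\medskip
We remark that the argument also accommodates general equivariant mappings, for which fewer terms are possible. Let $\gamma$ be the least number of permutation invariant open sets that cover the collision-free configurations and on each of which the particles can be ranked continuously and equivariantly. This is the Schwarz genus of the configuration space. It is at most $(d-1)(N-1)+1$ \cite{Vassiliev} and is computed in \cite{Baris}. In \eqref{eq:region}, the condition $K\ge(N-1)d$ can be replaced by $K\ge\gamma$ if the $Y^k$ in \eqref{eq:ansatz} are allowed to be equivariant polynomial mappings depending on $\epsilon$ and on the modulus of continuity of $f$.

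To see this, multiply $f$ by a symmetric cutoff so that, at the cost of an error $\epsilon/2$, it is supported in a compact invariant set $\Sigma$ of collision-free configurations. Multiplying the $\gamma$ rankings by an invariant partition of unity gives continuous equivariant mappings on $\Sigma$, at least one of which has distinct components at each point. This property is stable under small uniform perturbations. By polynomial approximation and averaging over $S(N)$, we may assume that the mappings are polynomial; append zero mappings if $K>\gamma$. Now add $y^k(\vx_i)$ to the $i$-th component of the $k$-th mapping. The private point argument and (B) apply as before, and give independence for $r\ge2$ for almost all $(y^k)$. For small $(y^k)$, the vector of determinants is also nonzero on $\Sigma$, and outside $\Sigma$ the target vanishes. So (A) applies.

\section{Totally anti-symmetric functions, revisited}\label{sec:opt}

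We now prove Theorem~\ref{thm:opt}. In this section $\Omega=[0,1]^d$, and $c,C$ denote positive constants that depend only on $N$ and $d$ and may change from line to line.

\paragraph{Few features: the lower bound.}
We use Gromov's Gaussian waist theorem \cite{Gromov,Klartag}. It states that for $1\le M\le n$ and any continuous $F:\RR^n\to\RR^M$, some fiber of $F$ has the following property. For every $s>0$, the standard Gaussian measure of its $s$-neighborhood is at least the standard Gaussian measure of the centered ball of radius $s$ in $\RR^M$.

Let $a=1/(2N)$ and
\[
Q=Q_1\times\cdots\times Q_N,\qquad Q_j=[(2j-2)a,(2j-1)a]\times[0,a]^{d-1}.
\]
Different permuted copies of the cube $Q$ are at distance at least $a$. Applying the Gaussian distribution function in each coordinate, followed by scaling and translation, gives an $a$-Lipschitz map $\RR^{Nd}\to Q$ that sends Gaussian measure to the uniform probability measure. Apply the waist theorem to the composition of this map with $G$. We obtain a set $E=Q\cap G^{-1}(\xi)$ whose $t$-neighborhood has volume at least $ct^M$ for $0<t\le a$.

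Put $t=3\epsilon$, with $\epsilon$ small enough that $t\le a/2$. Let $X_1,\ldots,X_n$ be a maximal subset of $E$ with mutual distances at least $2t$. The balls of radius $3t$ about these points cover the $t$-neighborhood of $E$, so
\[
n\ge c\,t^{M-Nd}.
\]
Suppose that $K<n$. Then there is a nonzero $b\in\RR^n$ such that the functional $F\mapsto\sum_ib_iF(X_i)$ annihilates all $K$ determinants in \eqref{eq:ansatz}. Since $G(X_i)=\xi$ for all $i$, it annihilates \eqref{eq:ansatz} for every choice of the $\phi^k$.

Choose a smooth $\beta$ on $[0,\infty)$ that equals $1/2$ near $0$, vanishes on $[1,\infty)$, and satisfies $|\beta'|\le1$. Define
\[
f(X)=t\sum_{i=1}^n\operatorname{sign}(b_i)\sum_{\sigma\in S(N)}(-1)^\sigma\,\beta\bigl(\|X-\sigma X_i\|_2/t\bigr).
\]
This function is anti-symmetric. The open balls of radius $t$ about the points $\sigma X_i$ are disjoint, so $\|\nabla f\|_2\le1$ and $\sum_ib_if(X_i)=(t/2)\sum_i|b_i|$. The uniform distance from $f$ to any function \eqref{eq:ansatz} is therefore at least $t/2>\epsilon$. Hence $K(M,\epsilon)\ge c\,\epsilon^{-(Nd-M)}$.

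Omitting the factor $(-1)^\sigma$, the same argument shows that the functions $\phi^k$ in Theorem~\ref{thm:sym} cannot have fewer than $Nd$ arguments.

\paragraph{Few features: the upper bound.}
Consider the $Nd$ power sums
\[
\sum_{j=1}^Nx_{j,\alpha}^{\,q},\qquad1\le\alpha\le d,\quad1\le q\le N.
\]
Let $G$ consist of any $M$ of them and $G'$ of the others. The polynomial ring in $N$ variables is a free module over its symmetric subring, with a basis of $N!$ monomials, and that subring is generated by the first $N$ power sums \cite{Sturmfels}. Applying this for each $\alpha$ gives $(N!)^d$ monomials $m_b$ such that every polynomial in $X$ of degree at most $n$ has the form $\sum_bq_b(G,G')\,m_b$. By homogeneity, $\deg q_b\le n$. Now anti-symmetrize this identity and expand each $q_b$ in the variables $G'$. We obtain fixed anti-symmetric polynomials
\[
\psi_1,\ldots,\psi_L,\qquad L\le(N!)^d(n+1)^{Nd-M},
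\]
such that every anti-symmetric polynomial of degree at most $n$ equals $\sum_l\phi_l(G)\psi_l$ for some polynomials $\phi_l$.

Let $f$ be anti-symmetric with $\|\nabla f\|_2\le1$. By Jackson's theorem on the cube \cite{Timan}, $f$ is uniformly within $C/n$ of a polynomial of degree at most $n$. Anti-symmetrization increases neither the degree nor the error. So for some $n\le C/\epsilon$, independent of $f$, there is an anti-symmetric polynomial $P$ of degree at most $n$ with $|f-P|\le\epsilon/2$.

Let $\chi:\Omega^N\to[0,1]$ be continuous and symmetric, equal to $0$ when $\min_{i<j}\|\vx_i-\vx_j\|_2\le\epsilon/4$, and equal to $1$ when this minimum is at least $\epsilon/2$. Exchanging $\vx_i$ and $\vx_j$ shows that $2|f(X)|\le\sqrt2\,\|\vx_i-\vx_j\|_2$. Consequently
\[
|f-\chi P|\le(1-\chi)|f|+\chi|f-P|\le\epsilon,\qquad\chi P=\sum_l\phi_l(G)\,\chi\psi_l .
\]

It remains to write each $\chi\psi_l$ in terms of Vandermonde determinants. Take $(N-1)d$ linear functions $\ell^k$ satisfying \eqref{eq:directions}. Then
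\[
\chi\psi_l=\sum_kW_{lk}\,\Delta_{\ell^k},\qquad
W_{lk}=\frac{\chi\,\psi_l\,\Delta_{\ell^k}}{\sum_{k'}\Delta_{\ell^{k'}}^2},
\]
where $W_{lk}$, extended by zero at collisions, is continuous and symmetric. Split $W_{lk}$ into its positive and negative parts. For any continuous symmetric $W\ge0$, the product $W\Delta_\ell$ is the Vandermonde determinant of the continuous equivariant mapping
\[
y_i(X)=W(X)^{2/(N(N-1))}\,\ell\cdot\vx_i .
\]
None of these mappings depends on $f$. Hence $K(M,\epsilon)\le2(N-1)dL\le C\epsilon^{-(Nd-M)}$, which completes part (i).

\paragraph{Few determinants.}
Let $d\ge2$ and $K<(N-1)d$. Append zero functions to $y^1,\ldots,y^K$ until there are $(N-1)d$ of them. Group these into mappings $R_1,\ldots,R_{N-1}:\Omega\to\RR^d$, with at least one zero function in $R_1$. The rank of a continuously differentiable mapping is locally constant on an open dense set, so there is an interior point $\mathbf o$ of $\Omega$ near which every $R_a$ has constant rank. We prove the following by induction on $a$.

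\medskip\noindent
\emph{Every open neighborhood $O$ of $\mathbf o$ contains a set $S$, with $2\le|S|\le a+1$, on which no component of $R_1,\ldots,R_a$ is injective.}
\medskip

We may assume that all the ranks are constant on $O$. Since $R_1$ has rank less than $d$, its level set through $\mathbf o$ contains a second point of $O$, by the constant rank theorem. This settles $a=1$.

Let $a\ge2$. If $R_a$ has rank less than $d$, take $S\subset O$ from the previous step, choose $\vx\in S$, and adjoin a point $\vz\ne\vx$ of $O$ with $R_a(\vz)=R_a(\vx)$.

If $R_a$ has rank $d$, it maps some neighborhood $O'\subset O$ of $\mathbf o$ bijectively onto an open box, and we use its components as coordinates on $O'$. Take $S\subset O'$ from the previous step, and choose $\vx\ne\vx'$ in $S$. If these points differ in at least two coordinates, obtain $\vz$ from $\vx$ by replacing one such coordinate with that of $\vx'$. Then $\vz\ne\vx,\vx'$, and each coordinate of $\vz$ agrees with that of $\vx$ or of $\vx'$. If they differ in exactly one coordinate, obtain $\vz\in O'$ from $\vx$ by changing some other coordinate, which is possible since $d\ge2$. In both cases no component of $R_a$ is injective on $\{\vx,\vx',\vz\}$, so $S\cup\{\vz\}$ has the required property.

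For $a=N-1$, enlarge $S$ if necessary to a set of $N$ distinct points. Every $y^k$ takes some value twice on this set, so every $\Delta_{y^k}$ vanishes there. This proves Theorem~\ref{thm:opt}.

\section{Practical considerations and discussion}\label{sec:disc}

For $N$ particles in three dimensions, Theorem~\ref{thm:anti} replaces the sizes $(M,K)=(6N+1,3N+1)$ of \cite{Fu} by $(3N+1,3N+1)$ or by $(3N+5,3N-3)$. The architecture is unchanged: one pooled vector is shared by all terms, and the determinants involve only single-particle functions. For the first choice, $g$ and the $y^k$ may be drawn independently from any densities on $\cP^M$ and $\cP$ and then frozen. For a given target and accuracy, all the polynomials can be replaced by neural networks that approximate them uniformly.

The results have three limitations. First, they bound the numbers of features and terms, but not the complexity of the outer functions $\phi^k$, and they do not remove the curse of dimensionality. Second, they concern approximation and not exact representation. The interpolation problems in (D) may become ill-conditioned when two configurations in a fiber approach each other, so the $\phi^k$ may grow as $\epsilon\to0$. Third, the lower bounds in Theorem~\ref{thm:opt} concern features chosen independently of $f$. They do not exclude a smaller model when $g$ and the $y^k$ are adapted to the target.

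Two small gaps remain for fixed features and $d\ge3$. At $M=Nd$, Theorem~\ref{thm:opt} gives a number of terms independent of $\epsilon$, but our bound is factorial in $N$, whereas one further feature makes it linear. We do not know whether this jump is real. We also do not know whether the condition $M+K\ge2Nd+2$ can be dropped, so that $M=Nd+1$ and $K=(N-1)d$ hold together.

\end{document}
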